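# Almost-Linear Time Approximation for k-means with Outliers without Extra Centers or Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the k-means with outliers problem, one removes $z$ of $n$ points in $\mathbb R^d$ and clusters the rest with $k$ centers. Known fast constant-factor algorithms exceed one of these two budgets or assume large optimal clusters. We show that neither concession is needed. For every fixed $\delta\in(0,1]$, we compute an $O(1/\delta)$-approximate clustering with exactly $k$ centers and exactly $z$ outliers in time $\tilde O(nd+n(k+z)^\delta)$, independent of the aspect ratio. If $(1+\epsilon)z$ points may be removed, the time becomes $\tilde O(nd+n(k/\epsilon)^\delta)$, and the ratio does not depend on $\epsilon$. Within the latter time we also obtain ratio $2+\gamma$ with $O(k/\epsilon)$ centers, for every fixed $\gamma>0$. This improves the ratio 4 of Huang et al. (2024) and replaces the factor $k$ in their running time by $k^\delta$, up to logarithms.

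## 1. Introduction

A few distant points can dominate the k-means objective. Charikar et al. (2001) therefore proposed letting a clustering ignore a prescribed number of points.

**The k-means with outliers.** The input is a set $X\subset\mathbb R^d$ of $n$ points and integers $k,z$. We choose $k$ centers and $n-z$ points so as to minimize the total squared distance from these points to their nearest centers. The minimum is denoted by $OPT$.

Respecting both budgets has so far been expensive. Chen (2008) obtained a constant ratio for the median objective. Krishnaswamy et al. (2018) obtained $53.002+\epsilon$ for k-means by iterative rounding. Recently, Jiang (2026) gave a combinatorial $(9+\epsilon)$-approximation that takes $2^{O(1/\epsilon^3)}N^4\log N$ time on $N$ points and candidate centers. As that paper notes, the known scalable algorithms relax a budget or restrict the input.

Among the scalable algorithms, Grunau & Rozhoň (2022) achieve ratio $O(1/\epsilon)$ with $k$ centers and $(1+\epsilon)z$ outliers. Their distributed algorithm makes the ratio constant by applying iterative rounding to a summary. Both depend on the aspect ratio $\Delta$. Huang et al. (2024) remove this dependence and obtain ratio 4 with $O(k/\epsilon)$ centers. When they reduce the number of centers to $k$, the ratio becomes $O(1/\epsilon)$ and $\Delta$ reappears. Fast algorithms with exactly $z$ outliers are known when every optimal cluster has $\Omega(z)$ points (Huang et al., 2024; Jiang & Zhou, 2026).

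Without outliers, almost-linear time is possible for every $k$. Following Dupré la Tour & Saulpic (2024), Jiang et al. (2025) obtained ratio $O(1/\delta)$ in time $\tilde O(dn^{1+\delta}\log\Delta)$. We achieve this tradeoff for every $z$.

Below, $\delta,\gamma\in(0,1]$ are fixed and $\epsilon\in(0,1]$ is arbitrary. The notation $\tilde O$ hides powers of $\log n$ and constants depending on $\delta,\gamma$. The constants in the approximation ratios are absolute.

**Theorem 1.1.** *With high probability, an $O(1/\delta)$-approximate solution with exactly $k$ centers and exactly $z$ outliers can be computed in time $\tilde O(nd+n(k+z)^\delta)$. Under the same budgets, ratio $O(\log^2n)$ can be achieved in time $\tilde O(nd)$.*

**Theorem 1.2.** *With high probability, a solution of cost $O(OPT/\delta)$ with exactly $k$ centers and at most $(1+\epsilon)z$ outliers can be computed in time $\tilde O(nd+n(k/\epsilon)^\delta)$.*

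These algorithms also return the outliers and an assignment of the other points that attains the stated cost.

**Theorem 1.3.** *In time $\tilde O(nd+n(k/\epsilon)^\delta)$ one can compute $O\big(\frac{k}{\delta\gamma^3}+\frac{k}{\gamma\epsilon}\big)$ centers that, with constant probability, cost at most $(2+\gamma)OPT$ once at most $(1+\epsilon)z$ points are removed.*

*Table 1. Guarantees that make no assumption on the input.*

| Result | Ratio | Centers | Outliers | Time |
|---|---|---|---|---|
| Krishnaswamy et al. (2018) | $53.002+\epsilon$ | $k$ | $z$ | $N^{O(1/\epsilon^3)}$ |
| Jiang (2026) | $9+\epsilon$ | $k$ | $z$ | $2^{O(1/\epsilon^3)}N^4\log N$ |
| Grunau & Rozhoň (2022) | $O(1/\epsilon)$ | $k$ | $(1+\epsilon)z$ | $\tilde O(ndk\,\mathrm{poly}(1/\epsilon)\log\Delta)$ |
| Huang et al. (2024) | $4$ | $O(k/\epsilon)$ | $(1+\epsilon)z$ | $O(ndk\epsilon^{-2}\log\log n)$ |
| Huang et al. (2024) | $O(1/\epsilon)$ | $k$ | $(1+\epsilon)z$ | the above $+\,d\,\mathrm{poly}(k/\epsilon)\log(n\Delta)$ |
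| Theorem 1.1 | $O(1/\delta)$ | $k$ | $z$ | $\tilde O(nd+n(k+z)^\delta)$ |
| Theorem 1.2 | $O(1/\delta)$ | $k$ | $(1+\epsilon)z$ | $\tilde O(nd+n(k/\epsilon)^\delta)$ |
| Theorem 1.3 | $2+\gamma$ | $O(k/\epsilon)$ | $(1+\epsilon)z$ | $\tilde O(nd+n(k/\epsilon)^\delta)$ |

To our knowledge, Theorem 1.1 is the first subquadratic constant-factor algorithm that respects both budgets on all high-dimensional inputs. The improvements are asymptotic. Our constants are very large, and the time bound of Huang et al. can be smaller when $k/\epsilon$ is polylogarithmic. Appendix A relates the results to known lower bounds.

## 2. Preliminaries

We work in the real RAM with a floor operation, and running times are in expectation. "With high probability" means with probability $1-\tilde O(n^{-2})$, so polylogarithmically many such events hold together. We assume $1\le k<n-z$, since otherwise the problem is trivial. A solution with fewer than $k$ centers can be padded.

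**Lemma 2.1** (folklore). *If $P\subset\mathbb R^d$ has centroid $c$, then $\sum_{x\in P}\|x-s\|^2=\sum_{x\in P}\|x-c\|^2+|P|\,\|s-c\|^2$ for all $s$. In particular, some $k$ points of $X$ give a solution of cost at most $2OPT$.*

**Lemma 2.2** (Johnson & Lindenstrauss, 1984). *In time $O(nd\log n)$ one can compute a map $\Pi:X\to\mathbb R^{d'}$ with $d'=O(\log n)$ such that, with high probability, $\|x-y\|\le\|\Pi x-\Pi y\|\le2\|x-y\|$ for all $x,y\in X$.*

The next lemma describes ball-carving hashing, with its projection dimension fixed to a constant depending on $\delta$.

**Lemma 2.3** (Andoni & Indyk, 2006). *There are $c_0=O(\delta^{-1/2})$ and constants $0<p_2<p_1<1$, depending only on $\delta$ and satisfying $p_1\ge p_2^{\delta/2}$, with the following property. For any $n$ points in $\mathbb R^{d'}$ and any $r>0$, there is a random hash function that is drawn and evaluated in time $\tilde O(d')$. Two of the points collide with probability at least $p_1$ if their distance is at most $r$, and at most $p_2$ if it exceeds $c_0r$.*

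**Bucket metrics.** Consider a family of subsets of $X$, called buckets, that includes $X$ itself. Each bucket $B$ has a length $\ell(B)>0$. Join every two points of $B$ by an edge of length $\ell(B)$, and let $D$ be the resulting shortest-path metric. Its *load* $L$ is the largest number of buckets containing one point.

Write $D(x,\emptyset)=\infty$ and $m=n-z$, and for $I,S\subseteq X$ define
$$\varphi(I,S)=\sum_{x\in I}D(x,S)^2,\qquad \mathrm{cost}(S)=\min_{|I|=m}\varphi(I,S),\qquad \Phi_\theta(S)=\sum_{x\in X}\min\{\theta,D(x,S)^2\}.$$
We fix the constants $\rho_0=12000$, $\rho=9\rho_0$ and $K=2\cdot10^8$.

## 3. Almost Linear Time Algorithms with Exact Budgets

Sections 3.1–3.3 give a constant-factor algorithm for bucket metrics that runs in time $\tilde O(nL)$. It receives a guess $U>0$ for the optimal cost. Section 3.4 builds the metric and supplies the guess. All proofs are in Appendix B.

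We first charge a penalty $\theta$ for each unserved point. As $\theta$ doubles, the solutions pass from serving too few points to serving enough. If the first solution has a spare center, the two can be merged. If this plan fails, every optimal center is surrounded by a large, isolated set of points, and we can select among Voronoi cells directly.

### 3.1. The Penalty Algorithm

Bucket metrics support several exact operations. Part (c) below follows Thorup (2005), and part (d) follows Mehlhorn (1988).

**Lemma 3.1.** *(a) The $j$ points nearest to $x$, starting with $x$, can be listed with their distances in time $\tilde O(jL)$. For nonempty $S\subseteq X$, each of the following can be found in time $\tilde O(nL)$:*

*(b) for every $x\in X$, a nearest point of $S$ and its distance;*

*(c) for a given $r$, a maximal subset of $S$ whose pairwise distances exceed $r$;*

*(d) a list of $O(nL)$ triples $(f,g,\ell)$ with $f,g\in S$ and $\ell\ge D(f,g)$, such that every nonempty $S'\subsetneq S$ has a triple with $f\in S'$, $g\notin S'$ and $\ell=D(S',S\setminus S')$.*

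Let $N_j(x)$ be the first $j$ points listed in (a), and let $e_j(x)=\varphi(N_j(x),\{x\})$. For an opening price $\lambda>0$, the radius $\sigma_c$ of Mettu & Plaxton (2003) is given by $\sigma_c^2=\min_j(\lambda+e_j(c))/j$. Taking $j$ to be the number of points closer to $c$ than $\sigma_c$ gives
$$\sum_{x\in X}\big(\sigma_c^2-D(x,c)^2\big)^+\le\lambda. \tag{1}$$

Computing all these radii is too slow, so we sample, in the spirit of Bădoiu et al. (2005). For each $J=1,2,4,\dots$ below $2n$, pick every point independently with probability $\min\{1,20\ln n/J\}$ and list its $\min\{J,n\}$ nearest points. Let $J(x)\ge1$ be the length of the longest list of $x$. This is done once and takes time $\tilde O(nL)$.

**Algorithm 1** Sites$(\lambda,\theta)$

1. For each $x$, set $r_x^2=\min_{j\le J(x)}(\lambda+e_j(x)/9)/j$. Its *star* is $T_x=N_j(x)$ for a minimizing $j$.
2. Group the points with $r_x^2\le\theta$ by the power of two $\hat r\in[r_x,2r_x)$.
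3. Process the groups by increasing $\hat r$. Delete the points within $24\hat r$ of an earlier site. Among the rest, declare as *sites* a maximal subset whose pairwise distances exceed $24\hat r$.
4. For each site $f$, draw $f'$ uniformly from $T_f$. Return the points $f'$.

**Lemma 3.2.** *With high probability, the following hold for all $\lambda>0$ and $\theta\in(0,\infty]$.*

*(a) $T_x$ lies within distance $3r_x$ of $x$. Also $\lambda\le|T_x|r_x^2$ and $\lambda/n\le r_x^2\le\lambda$.*

*(b) Distinct sites satisfy $D(f,g)>24\max\{r_f,r_g\}$, so their stars are disjoint.*

*(c) If $\sigma_c^2\le\theta$, some site $g$ has $D(c,g)\le50\sigma_c$ and $r_g<2\sigma_c$.*

*(d) If $f$ is a site and $D(f',c)\le7r_f$, then every $P\subseteq X$ satisfies*
$$\varphi(P,\{f'\})\le57^2\varphi(P,\{c\})+44|T_f|D(f',c)^2.$$

The next lemma loses a constant on connection costs, but nothing on penalties or opening prices. This is what preserves both budgets.

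**Lemma 3.3.** *Given $\lambda,\theta>0$, in time $\tilde O(nL)$ one finds, with high probability, a set $S$ such that*
$$\sum_{x\in X}\min\{\theta,D(x,S)^2/\rho_0\}+\lambda|S|\le\Phi_\theta(C)+\lambda|C|\quad\text{for all }C\subseteq X. \tag{2}$$

Let $I_\theta(S)=\{x:D(x,S)^2\le\rho\theta\}$, and call $S$ *full at $\theta$* if $|I_\theta(S)|\ge m$. Define
$$\Psi_\theta(S)=\sum_{x\in X}\min\{\theta,D(x,S)^2/\rho\}-\theta z=\frac{\varphi(I_\theta(S),S)}{\rho}+\theta\big(m-|I_\theta(S)|\big).$$
We use the penalties $\Theta=\{\theta_0,\dots,\theta_q\}$, where $\theta_i=2^iU/n$ and $q=O(\log n)$ is the least index with $\theta_q>(K+1)U$. The bi-point rounding of Jain & Vazirani (2001) removes the opening price.

**Lemma 3.4.** *Given $\theta\in\Theta$ and $0\le k'\le k$, in time $\tilde O(nL)$ one finds, with high probability, a set $S$ with $|S|\le k'$ such that $\Psi_\theta(S)\le\Phi_\theta(C)-\theta z+U$ whenever $|C|\le k'$.*

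### 3.2. The Merging Algorithm

Greedy merging of two Lagrangian solutions goes back to Chen (2008). Our version needs only one spare center.

**Algorithm 2** Merge$(S_1,S_2,\theta)$

1. Let $R=\sqrt{2\rho\theta}$ and $I_2=I_{2\theta}(S_2)$. Split $I_2$ into clusters $P_s$, $s\in S_2$, by nearest center. Call $s$ *near* if $D(s,S_1)\le2R$, and *far* otherwise.
2. Let $I=I_\theta(S_1)\cup\bigcup_{s\text{ near}}P_s$ and $h=m-|I|$. If $h\le0$, return $S_1$.
3. If some far $s$ has $|P_s|\ge h$, return $S_1\cup\{s\}$.
4. For each near $s$, *protect* one nearest center of $S_1$. Give the far centers distinct *partners*. A partner is an unprotected center of $S_1$ or one of $k-|S_1|$ empty slots.
5. Assign $I$ to nearest centers of $S_1$. For far $s$, let $E_s$ be the set assigned to its partner. Put
$$\mathrm{gain}(s)=|P_s|-|E_s\setminus I_2|,\qquad \mathrm{price}(s)=\varphi(P_s,\{s\})+\sum_{x\in E_s\cap I_2}\big(D(x,S_1)+2D(x,S_2)\big)^2.$$
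6. Take far centers of positive gain, in increasing order of price/gain, until their total gain reaches $h$. Return $S_1$ with these centers replacing their partners.

**Lemma 3.5.** *Suppose that $S_1$ has at most $k-1$ centers and is not full at $\theta$, and that $S_2$ has at most $k$ centers and is full at $2\theta$. Then Merge returns at most $k$ centers in time $\tilde O(nL)$. If $\Psi_\theta(S_1)\le W$ and $\Psi_{2\theta}(S_2)\le W$, their cost is at most $162\rho W$.*

### 3.3. The Cell Selection Algorithm

Call a set $C$ of $k$ centers *separated* if $\mathrm{cost}(C)\le U$ and there are disjoint balls $B_c=\{x:D(x,c)<R_c\}$, $c\in C$, such that
$$\sum_{c\in C}\varphi(B_c,\{c\})\le3U\qquad\text{and}\qquad|B_c|R_c^2\ge2.4\cdot10^7\,U\quad\text{for all }c\in C.$$

**Lemma 3.6.** *Let $|C^*|\le k$ and $\mathrm{cost}(C^*)\le U$. Suppose that $\Phi_\theta(C^*)-\theta z>-U$, and that $\Phi_\theta(C)-\theta z>KU$ whenever $|C|\le k-1$. Then $C^*$ is separated.*

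Separation resembles the deletion stability of Awasthi et al. (2010). Cohen-Addad et al. (2025) use the alternative between spare centers and stability for k-median. The closest precedent is Jiang (2026), who also shows that optimal clusters are isolated, bounds nearby outliers by an inequality like (4) below, and partitions the points into cells. That paper continues with dynamic programming. We use the following observation instead: if an unchosen cell lies close to a chosen center, its star contains enough points to make up the entire shortage.

**Algorithm 3** Cell-Selection$(U)$

1. Let $V=7000U$ and $F=\mathrm{Sites}(V,\infty)$. If $|F|\le k$, record $F$ and stop.
2. Compute the Voronoi cells of $F$ and the triples of Lemma 3.1(d). Sort each cell by distance to its center, and keep its longest prefix whose squared distances sum to at most $V$.
3. A *selection* $A$ consists of $k$ centers of $F$ and a prefix of each of their truncated cells. Let $w(A)$ be its number of points and $\varphi(A)$ their total squared distance. Let $\Lambda_\mu(A)=\varphi(A)+\mu(m-w(A))$.
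4. For each $\mu\in\Theta$, find a selection $A_\mu$ minimizing $\Lambda_\mu$. Also find a minimizer $A'_\mu$ among the selections that choose $u$ but not $v$ for some triple $(u,v,\ell)$ with $\ell\le3\sqrt\mu$, if there are any. Record the center sets.
5. Let $\mu\in\Theta$ be least with $w(A_\mu)\ge m$. If there is none, or if $\mu=\theta_0$, stop. Pair the centers of $A_{\mu/2}$ with those of $A_\mu$, pairing each common center with itself.
6. Each pair gives a swap of centers and prefixes. Its gain is the change in $w$, and its price is the cost of the new prefix. Apply swaps of positive gain to $A_{\mu/2}$, in increasing order of price/gain, until $w\ge m$. Record the center set.

**Lemma 3.7.** *Cell-Selection takes time $\tilde O(nL)$. If a separated set exists and the event of Lemma 3.2 holds, then with probability at least $1/2$ it records at most $k$ centers of cost at most $16V$.*

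**Algorithm 4** Solve$(U)$

1. For each $\theta_i\in\Theta$, apply Lemma 3.4 with $k'=k-1$ to obtain $S_i^-$, and with $k'=k$ to obtain $S_i^+$. Record both.
2. Whenever $S_i^-$ is not full at $\theta_i$ and $S\in\{S_{i+1}^-,S_{i+1}^+\}$ is full at $\theta_{i+1}$, record Merge$(S_i^-,S,\theta_i)$.
3. Run Cell-Selection $O(\log n)$ times. Return the cheapest recorded set.

**Lemma 3.8.** *Solve takes time $\tilde O(nL)$ and returns at most $k$ centers. If some set of at most $k$ points of $X$ has cost at most $U$, the output has cost $O(U)$ with high probability.*

### 3.4. The Euclidean Algorithm

A crude estimate of $OPT$ removes the aspect ratio.

**Lemma 3.9.** *In time $\tilde O(nd)$ one finds, with high probability, either a solution of cost zero or a number $\Gamma>0$ with $\Gamma\le OPT\le4n^{19}\Gamma$.*

Call a bucket metric *$\kappa$-faithful for $Y\subseteq X$* if two conditions hold:

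- $D(x,y)\ge\|x-y\|$ for all $x,y\in X$;
- $D(x,y)\le\kappa\max\{\|x-y\|,\sqrt{\Gamma/n}\}$ whenever $x\in X$, $y\in Y$ and $\|x-y\|\le5n^{10}\sqrt\Gamma$.

The following construction adapts the hashing-based spanners of Har-Peled et al. (2013).

**Lemma 3.10.** *With high probability, one can build in time $\tilde O(nd+nL)$:*

*(a) an $O(\log n)$-faithful metric for $X$ with load $L=\tilde O(1)$;*

*(b) for any nonempty $Y\subseteq X$, an $O(\delta^{-1/2})$-faithful metric for $Y$ with load $L=\tilde O(|Y|^\delta)$.*

It remains to find a small set $Y$ containing good centers. We sample from a rough solution, as is common in coreset constructions (e.g., Draganov et al., 2024).

**Lemma 3.11.** *Let $S_0,Z_0\subseteq X$ with $|Z_0|\le2z$. Suppose each $x\notin Z_0$ is assigned to a point of $S_0$ at squared Euclidean distance $u_x$, where $\sum_xu_x\le\alpha\,OPT$. Form $Y$ from $S_0$, from $\lceil80\alpha k/\gamma^3\rceil$ independent samples drawn proportionally to $u_x$, and from either*

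*(a) all of $Z_0$, or (b) $\lceil80k/(\gamma\epsilon)\rceil$ independent uniform samples of $Z_0$.*

*Sampling from a set of zero mass is skipped. With probability at least $4/5$, some set of at most $k$ points of $Y$ has Euclidean cost at most $(2+4\gamma)OPT$. It uses $z$ outliers in case (a), and at most $(1+\epsilon)z$ in case (b).*

The full algorithm runs Solve in metric (a) of Lemma 3.10, samples $Y$, and runs Solve again in metric (b).

## 4. Conclusion

Euclidean k-means with outliers admits a constant-factor approximation in almost-linear time, with both budgets respected. We have not optimized the constants or implemented the algorithm. Obtaining a small ratio with exact budgets at this speed remains open.

## A. Discussion of Running Time Lower Bounds

Grunau & Rozhoň (2022) observe that approximation with exactly $z$ outliers needs $\Omega(z^2)$ distance queries in general metrics. Our algorithm hashes coordinates, so it lies outside that model. Theorem 1.1 shows that the quadratic barrier does not extend to Euclidean inputs.

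A different obstacle remains. For $k=1$ and $z=n-2$, the optimum is half the squared distance of a closest pair. The two inliers of an $\alpha$-approximate solution therefore form a $\sqrt\alpha$-approximate closest pair. Removing the factor $z^\delta$ at constant ratio would give a constant approximation for high-dimensional closest pair in time $\tilde O(nd)$. We know of no such algorithm.

## B. Missing Proofs in Section 3

**Proof of Lemma 3.1.** (a) Run Dijkstra's algorithm with a heap of buckets. When a point is reported at distance $t$, insert each of its buckets $B$ that has not yet been inserted, with key $t+\ell(B)$. To find the next point, advance a pointer in the minimum-key bucket to an unreported member. Delete a bucket once it is exhausted. Every pointer step is charged to a reported point, which lies in at most $L$ buckets.

For the other parts, use the graph with a vertex for each point and each bucket. Join $B$ to its members by edges of length $\ell(B)/2$. This graph has at most $nL$ edges and induces $D$ on $X$.

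(b) Run Dijkstra's algorithm from $S$. This gives every vertex a nearest point of $S$, its *owner*.

(c) Repeatedly add a uniformly random *survivor*, that is, a point of $S$ farther than $r$ from all chosen points. Update the distances to the chosen set by a Dijkstra search that expands only the vertices whose distance decreases.

Fix a vertex $v$, and consider the survivors strictly closer to $v$ than its current distance. The vertex is updated only if one of them is chosen. Conditioned on this, the choice is uniform among them, so their number at least halves in expectation. Hence $v$ is expanded $O(\log n)$ times in expectation.

(d) For each orientation $uv$ of each edge whose endpoints have different owners, list the two owners and $\ell=D(u,S)+\mathrm{length}(uv)+D(v,S)$. A shortest path from $S'$ to $S\setminus S'$ contains an edge at which the owner leaves $S'$. For that edge, $\ell$ is at most the length of the path, and hence equal to it. ∎

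**Proof of Lemma 3.2.** (a) If the last point $y$ of $T_x$ had $D(x,y)^2/9>r_x^2$, removing it would lower the minimized ratio. The other bounds follow from the definition and $e_1(x)=0$. In particular there are $O(\log n)$ groups, so Sites takes time $\tilde O(nL)$.

(b) This is enforced by step 3.

(c) For any $c$ and $j$, let $J\in[j,2j)$ be a power of two. The set $N_{\lceil j/2\rceil}(c)$ has at least $J/4$ points. It therefore contains some $x$ with $J(x)\ge j$, except with probability $n^{-5}$. Assume that this holds for all $c$ and $j$.

Take the $j$ that attains $\sigma_c$, and such an $x$. At least $j/2$ points of $N_j(c)$ are at least as far from $c$ as $x$ is. Thus $D(x,c)^2\le2e_j(c)/j\le2\sigma_c^2$, and
$$e_j(x)\le2e_j(c)+2jD(x,c)^2\le6e_j(c).$$
It follows that $r_x\le\sigma_c$. By step 3, some site $g$ has $r_g<2r_x$ and $D(x,g)\le48r_x$. The triangle inequality proves (c).

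(d) We have $D(f,c)\le10r_f$. If $\sigma_c<r_f/4$, part (c) gives a site $g$ with $r_g<r_f$ and $D(f,g)\le22.5r_f$, contradicting (b). Hence $\sigma_c\ge r_f/4$.

Each point within $r_f/8$ of $c$ then contributes at least $3r_f^2/64$ to (1). By (a), there are at most $22|T_f|$ such points. For them, use $D(x,f')^2\le2D(x,c)^2+2D(f',c)^2$. Every other point has $D(x,f')\le D(x,c)+7r_f\le57D(x,c)$. ∎

**Proof of Lemma 3.3.** Fix $C$ minimizing the right side of (2). We show that $S=\mathrm{Sites}(\lambda,\theta)$ satisfies (2) with probability at least $1/2$ over step 4. It then suffices to keep the best of $O(\log n)$ trials.

Let $p_x=\min\{\theta,D(x,C)^2\}$. Call a site $f$ *occupied* if $D(f,C)\le4r_f$, and *vacant* otherwise. Let $O$ and $N$ be the unions of the occupied and the vacant stars, respectively. We have
$$\mathbb E\big[|T_f|p_{f'}\big]=\sum_{x\in T_f}p_x,\qquad \mathbb E\,\varphi(T_f,\{f'\})\le4\varphi(T_f,\{f\}).$$
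By Markov's inequality, with probability at least $1/2$ both of the following hold:
$$\sum_{f\text{ occupied}}|T_f|p_{f'}\le4\sum_{x\in O}p_x,\qquad\sum_{f\text{ vacant}}\varphi(T_f,\{f'\})\le16\sum_{f\text{ vacant}}\varphi(T_f,\{f\}). \tag{3}$$
Assume (3). For occupied $f$, let $c_f\in C$ be nearest to $f'$. Then $D(f',c_f)\le7r_f$ and $D(f,c_f)\le10r_f$. By Lemma 3.2(b), the centers $c_f$ are distinct. Call the other centers of $C$ *unmatched*.

Assign every point to a nearest center of $C$. If $x$ is assigned to an unmatched center $c$, put $\beta_x=\min\{\theta,\max\{D(x,c)^2,\sigma_c^2\}\}$. Otherwise, including when $C=\emptyset$, put $\beta_x=p_x$. Then $p_x\le\beta_x\le\theta$, and (1) gives
$$\sum_x\beta_x\le\Phi_\theta(C)+\lambda\big(|C|-\#\text{occupied}\big).$$
It remains to show that $\sum_x\beta_x$ pays for the first sum in (2) and for opening the vacant sites.

*Points of $N$.* If $f$ is vacant, every $x\in T_f$ has $p_x\ge r_f^2$. So $\sum_{x\in T_f}\beta_x\ge\lambda+\varphi(T_f,\{f\})/9$. By (3) and $\rho_0\ge144$,
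$$\sum_{x\in N}\beta_x\ge\lambda\cdot\#\text{vacant}+\varphi(N,S)/\rho_0.$$

*Points of $G=O\cup\{x\notin N:\beta_x<\theta\}$.* There are three kinds.

- If $\beta_x=\theta$, then $x\in O$, so $D(x,S)\le6\sqrt{\beta_x}$.
- If $\beta_x<\theta$ and $x$ is assigned to an unmatched $c$, then $\sigma_c^2\le\beta_x$. Lemma 3.2(a,c) gives $D(x,S)\le D(x,c)+56\sigma_c\le57\sqrt{\beta_x}$.
- Each remaining point is assigned to some $c_f$ and has $\beta_x=D(x,c_f)^2$. Apply Lemma 3.2(d) to these points, once for each $f$. Since $D(f',c_f)\le7\sqrt\theta$, we have $D(f',c_f)^2\le49p_{f'}$.

Together with (3), this gives
$$\varphi(G,S)\le57^2\sum_{x\in G}\beta_x+44\cdot49\cdot4\sum_{x\in O}p_x\le\rho_0\sum_{x\in G}\beta_x.$$

Every point outside $N\cup G$ has $\beta_x=\theta$, which pays for its own term. Summing over the three sets proves (2). ∎

**Proof of Lemma 3.4.** Inequality (2) holds for $S=\emptyset$ at $\lambda=n\theta$, and for $S=X$ at $\lambda=0$. Bisection with $O(\log n)$ calls to Lemma 3.3 gives solutions $S_1,S_2$ of (2), at prices $\lambda_1>\lambda_2$, such that
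$$|S_1|\le k'<|S_2|,\qquad\lambda_1-\lambda_2\le U/n.$$
Choose $a,b\ge0$ with $a+b=1$ and $a|S_1|+b|S_2|=k'$. Write $\psi_i(x)=\min\{\theta,D(x,S_i)^2/\rho_0\}$. For $|C|\le k'$,
$$\sum_x\big(a\psi_1(x)+b\psi_2(x)\big)\le\Phi_\theta(C)+(\lambda_1-\lambda_2)\,a\,(k'-|S_1|)\le\Phi_\theta(C)+U.$$

Choose $P\subseteq S_2$ of size $|S_1|$ that contains a nearest point of $S_2$ to each point of $S_1$. Open $S_1$ with probability $a$, and $P$ otherwise. Independently, open a uniformly random $Q\subseteq S_2\setminus P$ of size $k'-|S_1|$. Each point of $S_2\setminus P$ lies in $Q$ with probability $b$.

Fix $x$, and let $s$ be its nearest center in $S_2$. We bound $\min\{\theta,D(x,S)^2/\rho\}$ for the opened set $S$. If $s\in P$, use $\psi_1$ when $S_1$ is open and $\psi_2$ otherwise. If $s\notin P$, use the following bounds.

| | $s\in Q$ | $s\notin Q$ |
|---|---|---|
| $S_1$ open | $\min\{\psi_1,\psi_2\}$ | $\psi_1$ |
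| $P$ open | $\psi_2$ | $\max\{\psi_1,\psi_2\}$ |

The last entry follows from $D(x,P)\le2D(x,S_1)+D(x,S_2)$ and $\rho=9\rho_0$. In both cases the bound has expectation $a\psi_1+b\psi_2$.

Once the choice between $S_1$ and $P$ is fixed, the sum of the bounds is affine in the indicator vector of $Q$. Sorting therefore finds an outcome that is no worse than the expectation. ∎

**Proof of Lemma 3.5.** Let $h_1=m-|I_\theta(S_1)|>0$. The bound on $\Psi_\theta(S_1)$ gives $\theta h\le\theta h_1\le W$. Points of near clusters lie within $3R$ of $S_1$. Adding at most $h_1$ of them to $I_\theta(S_1)$ gives a total cost of at most
$$\varphi(I_\theta(S_1),S_1)+18\rho\theta h_1\le18\rho W.$$
This settles a return in step 2, and otherwise shows that $\varphi(I,S_1)\le18\rho W$.

Points of far clusters are farther than $R$ from $S_1$. Hence the far clusters partition $I_2\setminus I$. A return in step 3 therefore costs at most $18\rho W+hR^2\le20\rho W$.

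In step 4 there are at least $k-\#\text{near}\ge\#\text{far}$ available partners. Each $x\in I\cap I_2$ belongs to a near cluster $P_s$. The center protected by $s$ stays open, and its distance from $x$ is at most
$$D(x,s)+D(s,S_1)\le D(x,S_1)+2D(x,S_2).$$
So when a far center $s$ replaces its partner, we can serve $P_s$, reroute $E_s\cap I_2$ to protected centers, and discard $E_s\setminus I_2$. This changes the number of served points by $\mathrm{gain}(s)$ and adds at most $\mathrm{price}(s)$ to the cost. Different swaps involve disjoint sets of points.

The gains sum to at least $|I_2\setminus I|-|I\setminus I_2|=|I_2|-|I|$. Call this number $H$, and note that $H\ge h$. The prices sum to at most $3\varphi(I,S_1)+6\varphi(I_2,S_2)$. Moreover,
$$\varphi(I_2,S_2)\le\rho\big(W+2\theta(|I_2|-m)\big)\le\rho(W+2\theta H).$$
Every gain is below $h$, since step 3 did not return. The selected swaps thus have total gain in $[h,2h)$. By the greedy order, their total price is at most
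$$\frac{2h}{H}\big(54\rho W+6\rho(W+2\theta H)\big)\le144\rho W.$$
Adding $\varphi(I,S_1)$ proves the cost bound. The algorithm uses only Lemma 3.1(b) and sorting. ∎

**Proof of Lemma 3.6.** Let $I^*$ be the $m$ points nearest to $C^*$. We have
$$\Phi_\theta(C^*)-\theta z=\sum_{x\in I^*}\min\{\theta,D(x,C^*)^2\}-\sum_{x\notin I^*}\big(\theta-D(x,C^*)^2\big)^+.$$
The first sum is at most $U$. The two hypotheses therefore give $|C^*|=k$ and
$$\sum_{x\notin I^*}\big(\theta-D(x,C^*)^2\big)^+<2U. \tag{4}$$

Let $t_c=D(c,C^*\setminus\{c\})$ and $R_c^2=\min\{\theta/2,t_c^2/4\}$. The balls $B_c$ are disjoint, and $c$ is the nearest center to every point of $B_c$. Such a point also satisfies $D(x,c)^2\le\theta-D(x,c)^2$. Thus points of $I^*$ contribute at most $U$ to $\sum_c\varphi(B_c,\{c\})$, and the other points contribute at most $2U$ by (4).

Assign $I^*$ to nearest centers, and let $n_c$ be the number of points assigned to $c$. Bounding the terms outside $I^*$ by $\theta$ gives
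$$KU<\Phi_\theta(C^*\setminus\{c\})-\theta z\le2U+n_c\min\{\theta,2t_c^2\}\le2U+8n_cR_c^2.$$
At most $U/R_c^2$ of these $n_c$ points lie outside $B_c$. Hence $|B_c|R_c^2\ge(K-10)U/8\ge2.4\cdot10^7U$. ∎

**Proof of Lemma 3.7.** *Running time.* Give each center $u\in F$ the value $\sum_x(\mu-D(x,u)^2)^+$, summed over its truncated cell. The selection $A_\mu$ uses the $k$ largest values. The best selection that contains $u$ and avoids $v$ uses $u$ and the $k-1$ largest remaining values. After sorting, its total value takes constant time per triple to compute. All other steps take time $\tilde O(nL)$.

*A good subset of $F$.* Let $C$ be separated, with inliers $I^*$. For $c\in C$,
$$\sigma_c^2\le\frac{V+3U}{|B_c|}<\Big(\frac{R_c}{56}\Big)^2.$$
By Lemma 3.2(a,c), some site $f=f(c)$ has $T_f\subseteq B_c$. These $k$ sites are distinct.

Since $\varphi(T_f,\{c\})\le3U<V\le|T_f|r_f^2$, some point of $T_f$ lies within $r_f$ of $c$. So $D(f',c)\le7r_f$ for every choice of $f'$. Let $F^*=\{f(c)':c\in C\}$. Lemma 3.2(d) gives
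$$\mathbb E\,\varphi(I^*,F^*)\le57^2U+44\sum_{c\in C}\varphi(T_{f(c)},\{c\})\le3381U.$$
Thus $\varphi(I^*,F^*)\le V$ with probability at least $1/2$. Assume this. If $|F|\le k$, then $F=F^*$ and we are done.

*A reference selection.* Let $R=D(F^*,F\setminus F^*)$. Let $A^*$ choose the centers $F^*$, and take from each of their cells a prefix whose length is the number of points of $I^*$ in that cell. These prefixes cost at most $V$, so they survive the truncation. Every point of $I^*$ in another cell is at distance at least $R/2$ from $F^*$. Hence
$$w(A^*)\le m,\qquad\varphi(A^*)+\frac{R^2}{4}\big(m-w(A^*)\big)\le V. \tag{5}$$

We claim that either step 4 records a set of cost at most $16V$, or
$$\Lambda_\nu(A_\nu)\le V\quad\text{for every }\nu\in\Theta. \tag{6}$$
If $w(A^*)=m$, then (6) follows from (5). Otherwise $R^2/4\le V$. By Lemma 3.2(a,b), distinct sites satisfy $D(f',g')>18\max\{r_f,r_g\}$, so $R^2/4\ge81V/n$. Consequently some $\mu\in\Theta$ has $R^2/8<\mu\le R^2/4$. Then $R<3\sqrt\mu$, and Lemma 3.1(d) shows that $A^*$ competes in the definition of $A'_\mu$. Therefore
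$$\Lambda_\mu(A'_\mu)\le\Lambda_\mu(A^*)\le V.$$

Suppose first that $w(A'_\mu)\le m$. The shortage $m-w(A'_\mu)$ is at most $V/\mu$. There are a chosen center $f'$ and an unchosen center $g'$ with $D(f',g')\le3\sqrt\mu$. Thus $r_g\le\sqrt\mu/6$ and $|T_g|\ge V/r_g^2\ge V/\mu$. The star $T_g$ lies within $6r_g$ of $g'$, hence in the cell of $g'$, so none of its points is used by $A'_\mu$. They all lie within $4\sqrt\mu$ of $f'$. Filling the shortage from $T_g$ gives cost at most $16\Lambda_\mu(A'_\mu)\le16V$.

Suppose instead that $w(A'_\mu)>m$. Choose $a,b\ge0$ with $a+b=1$ and $a\,w(A^*)+b\,w(A'_\mu)=m$. Then $a\Lambda_\nu(A^*)+b\Lambda_\nu(A'_\mu)$ does not depend on $\nu$, and it is at most $V$ at $\nu=\mu$. This gives (6) and proves the claim.

*Rounding.* Assume (6). Since $\theta_q>V$, we have $w(A_{\theta_q})\ge m$, so the value $\mu$ in step 5 exists. If $\mu=\theta_0$, every point used by $A_\mu$ costs at most $U/n$, and we are done.

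Otherwise put $h=m-w(A_{\mu/2})>0$ and $H=w(A_\mu)-w(A_{\mu/2})\ge h$. By (6),
$$\varphi(A_{\mu/2})\le V,\qquad\mu h\le2V,\qquad\varphi(A_\mu)\le V+\mu H.$$
The gains sum to $H$, and the prices sum to $\varphi(A_\mu)$. The applied swaps other than the last have total gain below $h$. Their total price is therefore at most $(h/H)\varphi(A_\mu)\le3V$. The last swap has price at most $V$, by the truncation. The result is a selection with at least $m$ points and cost at most $5V$. ∎

**Proof of Lemma 3.8.** The running time follows from the preceding lemmas, since each recorded set is evaluated by Lemma 3.1(b).

Fix $C^*$ with $|C^*|\le k$ and $\mathrm{cost}(C^*)\le U$, and let $W=(K+1)U$. Call an index $i$ *easy* if some $C$ with $|C|\le k-1$ has $\Phi_{\theta_i}(C)-\theta_iz\le KU$. By Lemma 3.4, $\Psi_{\theta_i}(S_i^+)\le2U$ for all $i$, and $\Psi_{\theta_i}(S_i^-)\le W$ for easy $i$. Index 0 is easy, as $C=\emptyset$ shows. Let $i\le q$ be the largest index such that $0,\dots,i$ are all easy.

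*Case 1: some $S_j^-$ with $j\le i$ is full at $\theta_j$.* Take the least such $j$. If $j=0$, its cost is at most $m\rho\theta_0\le\rho U$. Otherwise, Lemma 3.5 applies to $S_{j-1}^-$ and $S_j^-$.

Outside Case 1, the set $S_i^-$ is not full. Hence $\theta_i\le\Psi_{\theta_i}(S_i^-)\le W$, and so $i<q$. Put $\theta=\theta_{i+1}$.

*Case 2: $S_{i+1}^+$ is full at $\theta$.* Lemma 3.5 applies to $S_i^-$ and $S_{i+1}^+$.

*Case 3: $S_{i+1}^+$ is not full at $\theta$.* Then $0<\Psi_\theta(S_{i+1}^+)\le\Phi_\theta(C^*)-\theta z+U$. Also, the index $i+1$ is not easy. By Lemma 3.6, $C^*$ is separated. By Lemma 3.7, some run of Cell-Selection succeeds with high probability. ∎

**Proof of Lemma 3.9.** Project $X$ onto a standard Gaussian vector. With high probability, every pairwise distance is multiplied by a factor in $[n^{-4},n^4]$.

For $t\ge0$, cut the sorted projections at all gaps larger than $t$. Find the least $t$ for which the $k$ largest pieces contain at least $n-z$ points. It equals zero or one of the gaps, so binary search finds it.

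Each piece has Euclidean diameter at most $n^5t$. One center in each of the $k$ largest pieces therefore gives a solution of cost at most $n^{11}t^2$. If $t=0$, return this solution.

Each optimal cluster has projected diameter at most $2n^4\sqrt{OPT}$, so it is not cut at that threshold. Hence $t\le2n^4\sqrt{OPT}$. Take $\Gamma=t^2/(4n^8)$. ∎

**Proof of Lemma 3.10.** Apply Lemma 2.2. Fix $x_0\in X$, and give the bucket $X$ the length $2\max_x\|x-x_0\|$. Use the $O(\log n)$ scales $r=2^i\sqrt{\Gamma/n}$, $i\ge0$, up to the first that exceeds $10n^{10}\sqrt\Gamma$. Each pair in the second condition of faithfulness has a scale with
$$\|\Pi x-\Pi y\|\le r\le4\max\{\|x-y\|,\sqrt{\Gamma/n}\}.$$
Every bucket below has length at least its projected diameter, so $D(x,y)\ge\|x-y\|$. It remains to put each such pair in a short bucket. In the rest of the proof, distances are measured after projection.

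(a) At scale $r$, take the nonempty cells of a randomly shifted grid of side $2\sqrt{d'}\,r$, and give them length $2d'r$. A pair within distance $r$ has $\ell_1$-distance at most $\sqrt{d'}\,r$, so it shares a cell with probability at least $1/2$. Use $O(\log n)$ independent grids per scale.

(b) Concatenate $t$ independent hash functions from Lemma 2.3, where $t$ is least with $p_2^t\le1/(4|Y|^2)$. For each hash value attained in $Y$, choose a *leader* in $Y$ with that value. Its bucket consists of the points of $X$ that have the same value and lie within $(c_0+1)r$ of the leader. The bucket has length $2(c_0+1)r$.

Let $x\in X$ and $y\in Y$ be within distance $r$. They share a bucket if they collide and no point of $Y$ farther than $c_0r$ from $y$ collides with $y$. Since $|Y|p_2^t\le p_2^{t/2}/2\le p_1^t/2$, this has probability at least
$$p_1^t-|Y|p_2^t\ \ge\ \frac12\Big(\frac{p_2}{4|Y|^2}\Big)^{\delta/2}=\Omega(|Y|^{-\delta}).$$
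Thus $O(|Y|^\delta\log n)$ repetitions per scale suffice for all pairs. Each repetition adds at most one to the load. ∎

**Proof of Lemma 3.11.** Let $N_1$ and $N_2$ be the two sample sizes. Consider an optimal cluster $P$ with centroid $c$ and cost $OPT_P$. By Markov's inequality, the set
$$G=\{x\in P:|P|\,\|x-c\|^2\le(1+\gamma)OPT_P\}$$
has at least $\gamma|P|/2$ points. By Lemma 2.1, any point of $G$ serves $P$ at cost at most $(2+\gamma)OPT_P$. If $Y$ meets $G$, we use such a point. A miss is handled in one of two ways.

Suppose that at least half of $G$ lies in $Z_0$. In case (a), $Y$ always meets $G$. In case (b), the probability of a miss is at most
$$e^{-N_2\gamma|P|/(8z)}\le\frac{8z}{N_2\gamma|P|}.$$
On a miss, discard $P$. The expected number of points discarded in this way, over all clusters, is at most $8kz/(N_2\gamma)\le\epsilon z/10$.

Otherwise, let $M=\sum_{x\in G\setminus Z_0}u_x$. Some $x\in G\setminus Z_0$ has $u_x\le4M/(\gamma|P|)$. Its assigned center $s\in S_0$ satisfies
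$$|P|\,\|s-c\|^2\le(1+\gamma)|P|\,\|x-c\|^2+(1+1/\gamma)|P|u_x\le(1+3\gamma)OPT_P+8M/\gamma^2.$$
On a miss, use $s$, at cost at most $(2+3\gamma)OPT_P+8M/\gamma^2$. If $M>0$, a miss has probability at most $e^{-N_1M/(\alpha OPT)}\le\alpha OPT/(N_1M)$. The expected sum of the additional terms $8M/\gamma^2$ is therefore at most $8\alpha k\,OPT/(\gamma^2N_1)\le\gamma\,OPT/10$.

Applying Markov's inequality to the two expectations proves the lemma. ∎

**Proof of Theorems 1.1 and 1.2.** Apply Lemma 3.9, and assume that it returns $\Gamma$. We use the following procedure twice.

Suppose that $D$ is $\kappa$-faithful for $Y$, and that $Y$ contains at most $k$ centers of Euclidean cost at most $6OPT$ with $z'$ outliers. We may assume $k<n-z'$, since otherwise any $k$ input points give cost zero. Each inlier lies within $\sqrt{6OPT}\le5n^{10}\sqrt\Gamma$ of its center. In the metric $D$, these centers therefore cost at most
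$$\kappa^2(6OPT+\Gamma)\le7\kappa^2OPT.$$
Run Solve with outlier budget $z'$ for the $O(\log n)$ guesses $U=7\kappa^22^i\Gamma$ with $1\le2^i\le8n^{19}$. Keep the output that is cheapest in $D$. One guess lies in $[7\kappa^2OPT,14\kappa^2OPT]$, so by Lemma 3.8 this output costs $O(\kappa^2OPT)$. Lemma 3.1(b) supplies the outliers and the assignment, whose Euclidean cost is no larger. The procedure takes time $\tilde O(nL)$.

First take $Y=X$ and $z'=z$, with the metric of Lemma 3.10(a). The required centers exist by Lemma 2.1. We obtain ratio $\alpha=O(\log^2n)$ in time $\tilde O(nd)$, which is the second claim of Theorem 1.1.

Next apply Lemma 3.11 to this solution, with $\gamma=1$, and let $Y$ be the union of $O(\log n)$ independent outputs. If this would require more than $n$ samples, take $Y=X$ instead. With high probability, $Y$ contains the required centers.

- Case (a) gives $z'=z$ and $|Y|=\tilde O(k+z)$.
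- Case (b) gives $z'=\lfloor(1+\epsilon)z\rfloor$ and $|Y|=\tilde O(k/\epsilon)$.

Run the procedure again with the metric of Lemma 3.10(b). The ratio is $O(\kappa^2)=O(1/\delta)$, and the total time is $\tilde O(nd+n|Y|^\delta)$. ∎

**Proof of Theorem 1.3.** Theorem 1.2 gives an assignment to $k$ centers with $\alpha=O(1/\delta)$ and at most $2z$ outliers. Apply Lemma 3.11(b) with $\gamma/4$ in place of $\gamma$, and return all of $Y$. If more than $n$ samples would be needed, return $X$. The output has the stated size. With probability at least $4/5-o(1)$, it costs at most $(2+\gamma)OPT$ with at most $(1+\epsilon)z$ outliers. ∎
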